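# Exact and Approximate Complexity of Deterministic Plans in Decision Trees with Skew-Symmetric Bilinear Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert and Spanjaard proved that finding an optimal deterministic plan in a decision tree is NP-hard for Skew-Symmetric Bilinear (SSB) utility. We strengthen this theorem in two ways. First, for every fixed rational-valued SSB function, the problem is polynomial if the function is a Weighted Expected Utility with nonnegative weights. Otherwise it is NP-hard, already with four outcomes. Second, we study additive approximation for functions with values in $[-1,1]$. On trees with $n$ nodes, error $\varepsilon$ is achievable in time $n^{O(\log n/\varepsilon^2)}$, up to a polynomial factor in the input length. Under the Satisfiability Hypothesis, neither the power of $\log n$ nor that of $1/\varepsilon$ can be lowered. The bound in $\log n$ holds even for distinguishing trees with an unbeaten plan from trees where every plan is beaten with certainty. For monotone functions with values in $[-1,1]$, we give a polynomial time approximation scheme whose exponent is nearly optimal under the same hypothesis.

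## 1 INTRODUCTION

This paper concerns sequential decisions under risk when preferences may be cyclic. In the SSB model (Fishburn, 1982), a number $\varphi(p,q)$ expresses how strongly lottery $p$ is preferred to lottery $q$. A Decision Maker (DM) commits to a plan at the root of a decision tree. The *loss* of her plan is the largest intensity with which another plan is preferred to it, and she looks for a plan of minimum loss.

Gilbert and Spanjaard (2017) showed that this problem is polynomial for randomized plans, and also for the subclass of Weighted Expected Utility (WEU). Their main theorem is that it is NP-hard for deterministic plans. This leaves open which SSB functions are hard, and how closely the optimum can be approached. Two examples illustrate these questions.

**Example 1 (Three prizes or four).** Under *probabilistic dominance*, $\varphi(x,y)=\operatorname{sign}(x-y)$. On the prizes $1,2,3$ this is a WEU function: $\varphi(x,y)=u(x)w(y)-u(y)w(x)$ with $u=(0,1,1)$ and $w=(1,2,1)$. The problem is then polynomial. We will see that a fourth prize makes it NP-hard.

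**Example 2 (Rock, paper, scissors).** Let $\varphi$ be $1$ for a win, $-1$ for a defeat and $0$ for a tie. If the DM just picks a move, every deterministic plan has loss 1. Suppose she may first watch a fair three-sided die. The plan that assigns a different move to each face then has loss 0. We will see that, in large trees, these two extreme situations are hard to tell apart under a standard hypothesis on 3-SAT.

That hypothesis is the *Satisfiability Hypothesis* of Stearns and Hunt (1990), which we use in the following form.

> **SH.** There is no $\eta>0$ such that 3-SAT with $M$ clauses can be decided in time $2^{O(M^{1-\eta})}$.

We do not use the stronger Exponential Time Hypothesis, which was refuted in 2026. See Brunner et al. (2026) on SH as its replacement.

Table 1 summarizes the results. A function is *normalized* if its values lie in $[-1,1]$, and *weighted* if it has a WEU representation with nonnegative weights. All algorithms in this paper are deterministic, and $\log$ is in base 2.

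| SSB function | Algorithm | Lower bound | Theorems |
|---|---|---|---|
| fixed, weighted | exact, polynomial | | 1 |
| fixed, not weighted | | NP-hard with at most four outcomes | 1 |
| normalized, part of the input | $2^{O((\log n/\varepsilon)^2)}$ | under SH, not $2^{O((\log n/\varepsilon)^{2-\eta})}$, for any constant $\varepsilon<1$ or for $\varepsilon=(\log n)^{-a}$ | 2, 3, 4 |
| normalized, monotone | $n^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}$ | under SH, not $n^{O((1/\varepsilon)^{1-\eta})}$ | 5, 6 |

*Table 1: Contributions. Here $\varepsilon$ is the additive error, and $\eta,a$ are any positive rational constants. Polynomial factors in the input length are omitted.*

## 2 RELATED WORKS

**Non-expected utility.** Gilbert et al. (2015) compute randomized SSB optimal policies in Markov decision processes. The closest work to ours is that of Gilbert and Spanjaard (2017). Their hardness proof covers particular SSB functions, uses an unbounded number of outcomes, and gives a gap that vanishes once $\varphi$ is normalized. We reuse their linear program and, in Theorem 6, their symmetric two-point lotteries. We know of no earlier classification or approximation scheme for their problem.

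**Min-max optimization.** Li et al. (2025) classify the exact complexity of pure maxmin strategies in extensive-form games. The trees in our gap reductions are close to min-max representatives selection, whose multiplicative approximability was studied by Kasperski et al. (2014). Our schemes follow the classical pattern of guessing the large parts of a solution and rounding a linear program (Frieze and Clarke, 1984). The rounding methods are adapted from Raghavan (1988), Young (1995), and Beck and Fiala (1981).

**Quasi-polynomial lower bounds.** Splitting a formula into blocks of square-root size goes back to Megiddo and Vishkin (1988), and was applied to gap problems by Aaronson et al. (2014). Theorem 3 uses a matrix whose columns should be codewords and whose rows are chosen separately. This structure underlies the threshold graphs of Karthik and Livni-Navon (2020), who build on Lin (2019). We add a two-round decoding argument that yields the largest possible gap. The square-root gain in Theorem 4 is inspired by the discrepancy lower bound of Charikar et al. (2011).

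## 3 SSB AND WEU MODELS

### 3.1 The SSB model

A lottery is a finitely supported probability distribution on a set $X$ of outcomes. An SSB function is a map $\varphi:X^2\to\mathbb Q$ with $\varphi(x,y)=-\varphi(y,x)$. It extends to finitely supported real vectors by
$$\varphi(p,q)=\sum_{x,y}p(x)q(y)\varphi(x,y).$$
Lottery $p$ *beats* $q$, written $p\succ q$, if $\varphi(p,q)>0$.

When outcomes are numbers, $\varphi$ is *monotone* if it is nondecreasing in its first argument. Probabilistic dominance is normalized and monotone.

### 3.2 The WEU model

We call $\varphi$ *weighted* if $\varphi(x,y)=u(x)w(y)-u(y)w(x)$ for real functions $u$ and $w\ge0$, which we extend linearly to lotteries. The usual WEU model (Chew, 1983) is the case $w>0$. Its link with transitivity is due to Fishburn (1983). We need the following explicit version of that link.

**Lemma 1.** *Exactly one of the following holds.*

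1. *$\varphi$ is weighted.*
2. *There are rational vectors $c,e,f$, supported on a common set of at most four outcomes, and $\kappa>0$, such that $\ell(s,t)=c+se+tf$ is a lottery for all $s,t\in[-1,1]$, and*
$$\varphi(\ell(s,t),\ell(s',t'))=\kappa\,(st'-ts').\tag{1}$$

*In case 1, if $X$ is finite, rational $u,w$ can be computed in polynomial time.*

*Proof.* In case 2 there is a cycle
$$\ell(1,0)\succ\ell(0,1)\succ\ell(-1,-1)\succ\ell(1,0).\tag{2}$$
In case 1 we have the identity $w(p)\varphi(q,r)+w(q)\varphi(r,p)+w(r)\varphi(p,q)=0$. A cycle $p\succ q\succ r\succ p$ would force all three weights to vanish, and then $\varphi(p,q)=0$. The two cases are therefore exclusive.

The zero function is weighted, so fix $a,b\in X$ with $\varphi(a,b)\ne0$. To obtain case 2, it suffices to find, on at most four outcomes, a rational lottery $c$ of full support and rational vectors $e,f$ of sum zero such that
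$$\varphi(c,e)=\varphi(c,f)=0<\varphi(e,f).$$
One then scales $e$ and $f$ down. The determinant of the matrix of $\varphi$ on $(a,b,x,y)$ is the square of
$$P(x,y)=\varphi(a,b)\varphi(x,y)-\varphi(a,x)\varphi(b,y)+\varphi(a,y)\varphi(b,x).$$

Suppose that some $P(x,y)\neq0$. Then $\varphi$ is nondegenerate on the space $\mathbb Q^4$ spanned by these four outcomes. Let $c$ be uniform on them. The space $c^\perp=\{e:\varphi(c,e)=0\}$ has dimension 3 and equals $\mathbb Qc\oplus W$, where $W$ consists of its vectors of sum zero. A nondegenerate form in dimension 4 cannot vanish on a subspace of dimension 3. Hence $\varphi(e,f)>0$ for some $e,f\in W$, and case 2 holds.

Suppose now that $P\equiv0$. Then $\varphi(x,y)=\det(z(x),z(y))$, where $z(x)=(\varphi(a,x)/\varphi(a,b),\ \varphi(b,x))$.

If some nonzero linear form is nonnegative on $z(X)$, take it as the second coordinate of a linear change of coordinates of determinant 1. This gives case 1. For finite $X$, the form can be rotated until it vanishes at some $z(x)\neq0$, so it can be found among the rational forms $\pm\det(z(x),\cdot)$.

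Otherwise, $0$ is interior to the convex hull of $z(X)$. By Steinitz's theorem in the plane, it is interior to the hull of at most four of these points. Extend $z$ linearly. On the corresponding outcomes there is a rational lottery $c$ of full support with $z(c)=0$. As the points affinely span the plane, there are also rational $e,f$ of sum zero with $z(e)=(1,0)$ and $z(f)=(0,1)$. This gives case 2. ∎

In particular, $\varphi$ is weighted if and only if no three lotteries form a preference cycle.

## 4 DECISION TREE

A decision tree has $n\ge2$ nodes, which are decision nodes $D$, chance nodes $C$ or terminal nodes $T$. We write $N_r$ for the root and $S(N)$ for the children of $N$. An edge leaving a chance node has a positive rational probability $p_{(C,N)}$, and a terminal node has an outcome $o(T)$. An instance consists of the tree and the table of $\varphi$ on its outcomes. Its length in bits is $L$.

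A deterministic plan, or *strategy*, $\delta\in\Delta$ selects one child at each decision node it reaches. It induces a lottery $p_\delta$. Its loss and the optimal loss are
$$\rho(\delta)=\max_{\delta'\in\Delta}\varphi(p_{\delta'},p_\delta)\ge0,\qquad \rho^*=\min_{\delta\in\Delta}\rho(\delta).$$
Problem (D) asks for a strategy of loss $\rho^*$. A strategy is *unbeaten* if its loss is 0, and *$\varepsilon$-optimal* if its loss is at most $\rho^*+\varepsilon$. Losses lie in $[0,1]$ when $\varphi$ is normalized. Rolling back the tree optimizes any linear function of $p_\delta$, so $\rho(\delta)$ is computable in polynomial time.

A randomized strategy $\sigma$ is described by the probabilities $p_N\geq0$ of reaching each node:
$$p_{N_r}=1,\qquad p_D=\sum_{N\in S(D)}p_N,\qquad p_N=p_{(C,N)}p_C\quad(N\in S(C)).\tag{3}$$
Its loss is defined by the same formula. It is the least value of $q_{N_r}$ subject to
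$$q_C=\sum_{N\in S(C)}p_{(C,N)}q_N,\qquad q_D\ge q_N\quad(N\in S(D)),\tag{4}$$
$$q_T=\sum_{T'}p_{T'}\,\varphi(o(T),o(T')).\tag{5}$$
Minimizing $q_{N_r}$ subject to (3)–(5) is the linear program of Gilbert and Spanjaard.

Let $\pi(N)$ be the product of the chance probabilities on the path to $N$. A randomized strategy can be written, in polynomial time, as a mixture of at most $n$ deterministic ones. To do so, give each node the value $p_N/\pi(N)$. While the root has positive value, pick a deterministic strategy that reaches only nodes of positive value, and subtract the least of these values from all the nodes it reaches. Each step creates a new zero.

Both approximation schemes start by confining randomization to subtrees of small probability.

**Lemma 2.** *Given an integer $k\ge1$, one can compute in time $n^{O(k)}\mathrm{poly}(L)$ a randomized strategy $\sigma$ with $\rho(\sigma)\le\rho^*$, together with disjoint subtrees, such that $\sigma$ randomizes only inside these subtrees and reaches the $i$-th one with probability $\pi_i<1/k$.*

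*Proof.* Call $N$ *heavy* if $\pi(N)\ge1/k$. The *core* of a deterministic strategy is the set of heavy nodes it reaches. Cores are exactly the subtrees $H$ containing the root that include one child of each of their decision nodes and precisely the heavy children of each of their chance nodes.

The leaves of $H$ are reached in disjoint events of probability at least $1/k$, so there are at most $k$ of them. They determine $H$. All cores can thus be listed by inspecting $n^k$ tuples of nodes.

For each core $H$, solve the linear program with the added constraints $p_N=\pi(N)$ for $N\in H$. Keep the best solution $\sigma$. An optimal deterministic strategy is feasible for its own core, so $\rho(\sigma)\le\rho^*$. The required subtrees are those rooted at the non-heavy children of the chance nodes of the selected core. ∎

Let $\sigma_i$ be the lottery of $\sigma$ in the $i$-th subtree. If each $\sigma_i$ is replaced by the lottery $p_i$ of a deterministic substrategy, we obtain $\delta\in\Delta$ with
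$$p_\delta-p_\sigma=\sum_i\pi_i(p_i-\sigma_i),\qquad\text{where }\sum_i\pi_i\le1.\tag{6}$$
By linearity, $\delta$ is $\varepsilon$-optimal as soon as
$$\varphi(x,p_\delta-p_\sigma)\le\varepsilon\quad\text{for every outcome }x\text{ of the tree}.\tag{7}$$

## 5 OPTIMIZING THE SSB CRITERION

We first show that a single preference cycle among lotteries makes the problem hard.

**Theorem 1.** *Fix any rational-valued SSB function $\varphi$. If $\varphi$ is weighted, (D) is solvable in polynomial time. Otherwise, deciding whether $\rho^*=0$ is NP-complete, and (D) is NP-hard, even for trees of height four on a fixed set of at most four outcomes.*

*Proof.* **Part 1: weighted functions.** For $w>0$ this is due to Gilbert and Spanjaard. The following argument also allows zero weights. Compute rational $u,w$ on the outcomes of the tree by Lemma 1. By rolling back, find $\delta_0$ that minimizes $w(p_\delta)$ and, subject to this, maximizes $u(p_\delta)$.

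If $w(p_{\delta_0})=0\le u(p_{\delta_0})$, then $\varphi(p,p_{\delta_0})=-u(p_{\delta_0})w(p)\le0$ for all $p$, so $\delta_0$ is unbeaten. It is also unbeaten if $\max_\delta w(p_\delta)=0$.

In the remaining case, some strategy has positive weight, and every strategy of weight zero has $u(p_\delta)<0$. Let $\lambda^*$ be the largest ratio $u(p_\delta)/w(p_\delta)$ among strategies of positive weight. It is the least $\lambda$ such that $(u-\lambda w)(p_\delta)\le0$ for all $\delta$. It is therefore computed by a linear program: minimize $\lambda$ subject to (4), $q_T=(u-\lambda w)(o(T))$ and $q_{N_r}\le0$.

Rolling back with $u-\lambda^*w$ gives $\delta$ with $u(p_\delta)=\lambda^*w(p_\delta)$. For every $\delta'$,
$$\varphi(p_{\delta'},p_\delta)=w(p_\delta)\,(u-\lambda^*w)(p_{\delta'})\le0.$$

**Part 2: all other functions.** The decision problem is in NP because losses are computable in polynomial time. We reduce from PARTITION: given positive integers $a_1,\dots,a_m$ of sum $A$, are there signs $s_i$ with $\sum_i s_ia_i=0$?

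Take $\ell$ from Lemma 1. The root is a decision node that offers the three lotteries of (2) and one more chance node. This node leads with equal probabilities to decision nodes $D_1,\dots,D_m$. Node $D_i$ offers $\ell(a_i/A,0)$ and $\ell(-a_i/A,0)$.

Each lottery of (2) is beaten by another one. The remaining strategies yield the lotteries $\ell(s,0)$ with $s=\sum_i s_ia_i/(mA)$. By (1),
$$\varphi(\ell(0,1),\ell(s,0))=-\kappa s,\qquad\varphi(\ell(-1,-1),\ell(s,0))=\kappa s.$$
So $\ell(s,0)$ is beaten whenever $s\neq0$. On the other hand, $\ell(0,0)$ is indifferent to every available lottery. Hence $\rho^*=0$ exactly when the signs exist. ∎

For probabilistic dominance on $(a,b,x,y)=(1,2,3,4)$, we have $P(x,y)=1$. This proves the claim of Example 1. Note that the reduction relies on probabilities being written in binary.

## 6 APPROXIMATING THE SSB CRITERION

### 6.1 An approximation scheme

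**Theorem 2.** *For normalized $\varphi$ and $\varepsilon\in(0,1]$, an $\varepsilon$-optimal deterministic strategy can be computed in time $n^{O(\log n/\varepsilon^2)}\mathrm{poly}(L)$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Set $h=\lceil\log n\rceil$, $k=16h/\varepsilon^2$ and $\lambda=2h/\varepsilon$, and apply Lemma 2. Give each outcome $x$ of the tree a multiplier $\omega_x=1$, and process the subtrees in turn.

In subtree $i$, roll back to find a deterministic substrategy whose lottery $p_i$ minimizes $\sum_x\omega_x\varphi(x,p_i)$. Put $d_{ix}=\pi_i\varphi(x,p_i-\sigma_i)$. As $\sigma_i$ is a mixture of the lotteries over which we minimized, $\sum_x\omega_xd_{ix}\le0$. Now multiply each $\omega_x$ by $1+\lambda d_{ix}$.

Since $|\lambda d_{ix}|\le2\lambda/k\le1/4$, the multipliers stay positive. Their sum never increases, so each ends at most $n$. The inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
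$$\lambda\sum_i d_{ix}-\lambda^2\sum_i d_{ix}^2\le\ln n\le h.$$
Moreover, $\sum_id_{ix}^2\le4\sum_i\pi_i^2\le4/k$. By (6),
$$\varphi(x,p_\delta-p_\sigma)=\sum_id_{ix}\le\frac h\lambda+\frac{4\lambda}k=\varepsilon,$$
which is (7). Each multiplier is a product of at most $n$ rationals of polynomial length, so the time bound holds. ∎

Consequently, no constant additive gap is NP-hard on normalized instances, unless NP has quasi-polynomial time algorithms. This is why we turn to SH.

### 6.2 Hardness of the largest possible gap

The next two reductions use the same shape of tree, which we call a *challenge tree*. Its root is a decision node. One child of the root is a chance node leading with equal probabilities to decision nodes $D_1,\dots,D_m$. The children of these nodes are terminal nodes called *items*. The other children of the root are terminal nodes $z_0,z_1,z_2$, one triple for each element $z$ of a set of *challengers*. Each terminal node is its own outcome.

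Given scores $f(z,y)\in\{-1,0,1\}$ for challengers $z$ and items $y$, set $\varphi(z_r,y)=f(z,y)$ and $\varphi(z_{r+1},z_r)=1$, with indices modulo 3. Complete the table by skew-symmetry and by zeros. A strategy that selects some $z_r$ has loss 1. A strategy that selects items $y_1,\dots,y_m$ has loss
$$\max\Big\{0,\ \max_z\frac1m\sum_{i=1}^m f(z,y_i)\Big\}.\tag{8}$$

**Theorem 3.** *A 3-SAT formula with $M$ clauses can be transformed in time $2^{O(\sqrt M)}$ into an instance, with $\varphi$ valued in $\{-1,0,1\}$, such that $\rho^*=0$ if the formula is satisfiable and $\rho^*=1$ otherwise.*

*Hence, under SH, for no $\eta>0$ can $\rho^*=0$ be distinguished from $\rho^*=1$ on normalized instances in time $2^{O((\log n)^{2-\eta})}\mathrm{poly}(L)$.*

*Proof.* **Part 1: construction.** Let $k=\lceil\sqrt{3M}\rceil$. After adding unused variables, split the variables into $k$ blocks of size $k$.

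Let $\Gamma$ be an alphabet of size $2^{12}$. At most $2^k|\Gamma|^{5k/6}=|\Gamma|^k/2^k$ words of $\Gamma^k$ agree with a given word in more than $k/6$ positions. Greedy selection thus yields, in time $2^{O(k)}$, a code $E:\{0,1\}^k\to\Gamma^k$ in which the codewords of distinct messages agree in at most $k/6$ positions.

For an assignment $\alpha$, let $Y^\alpha$ be the $k\times k$ matrix whose $j$-th column encodes the $j$-th block of $\alpha$. For a set $G$ of clauses, let $J(G)$ be the set of blocks that contain a variable of $G$.

We build a challenge tree with $m=k$. The items at $D_i$ are the pairs $(i,y)$ with $y\in\Gamma^k$. A choice of items is thus a matrix $Y$ whose $i$-th row is chosen at $D_i$.

A challenger is a pair $(G,Z)$, where $G$ consists of one to three clauses and $Z\in\Gamma^{k\times J(G)}$, that has the following property:

> (∗) For every assignment $\alpha$ satisfying $G$, there are at most $k/2$ indices $i$ such that row $i$ of $Y^\alpha$, restricted to $J(G)$, equals row $i$ of $Z$.

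Its score against $(i,y)$ is $1$ if $y$ restricted to $J(G)$ equals row $i$ of $Z$, and $-1$ otherwise.

Since $|J(G)|\le9$, there are $2^{O(k)}$ candidate pairs, and (∗) depends on at most $9k$ variables. The construction therefore takes time $2^{O(k)}$.

If $\alpha$ satisfies the formula, (∗) shows that every challenger has average score at most 0 against $Y^\alpha$. By (8), $\rho^*=0$.

**Part 2: unsatisfiable formulas.** Fix any matrix $Y$. For a clause $c$ and an assignment $\alpha$, let $A_c(\alpha)$ be the set of rows in which $Y$ and $Y^\alpha$ agree on all columns of $J(\{c\})$.

*Claim. For each set $R$ of at least $k/2$ rows, there is a clause $c$ such that $|R\cap A_c(\alpha)|\le\frac23|R|$ for every $\alpha$ satisfying $c$.*

For each $j$, at most one codeword agrees with column $j$ of $Y$ on more than $\frac23|R|$ rows of $R$. Indeed, two such codewords would agree in more than $|R|/3\ge k/6$ positions. Let $\beta$ be the assignment whose $j$-th block is the message of this codeword if it exists, and is arbitrary otherwise. Choose a clause $c$ violated by $\beta$. If $|R\cap A_c(\alpha)|>\frac23|R|$, then $\alpha$ coincides with $\beta$ on all blocks of $J(\{c\})$, and so violates $c$. This proves the claim.

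Apply the claim to the set of all rows to obtain a clause $c_0$. Let $\mathcal R$ be the family of sets $A_{c_0}(\alpha)$ that have more than $k/2$ elements, where $\alpha$ ranges over the assignments satisfying $c_0$. Each member of $\mathcal R$ has at most $2k/3$ elements.

Distinct members come from assignments that differ on a block of $J(\{c_0\})$, so they share at most $k/6$ rows. Three members would then cover more than $3k/2-3k/6=k$ rows. Hence $|\mathcal R|\le2$.

Apply the claim to each $R\in\mathcal R$ to obtain a clause $c_R$. Let $G$ consist of $c_0$ and these clauses, and let $Z$ be the restriction of $Y$ to $J(G)$. We check (∗). If $\alpha$ satisfies $G$, the rows to be counted form the set $\bigcap_{c\in G}A_c(\alpha)$. If $|A_{c_0}(\alpha)|\le k/2$, we are done. Otherwise $R=A_{c_0}(\alpha)$ belongs to $\mathcal R$, and the count is at most
$$|R\cap A_{c_R}(\alpha)|\le\tfrac23\cdot\tfrac23k<k/2.$$
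So $(G,Z)$ is a challenger. It scores 1 against every row of $Y$. Every strategy therefore has loss 1.

Finally, $\log n$ and $\log L$ are $O(\sqrt M)$. An algorithm as in the statement, where we may assume $\eta\le1$, would decide 3-SAT in time $2^{O(M^{1-\eta/2})}$. ∎

### 6.3 Dependence on the accuracy

We now show that the two factors in the exponent $(\log n)^2\cdot\varepsilon^{-2}$ are needed simultaneously, up to arbitrarily small powers.

We use the nearly linear PCP theorem (Dinur, 2007), combined with the occurrence reduction of Papadimitriou and Yannakakis (1991). They provide constants $\gamma\in(0,1)$ and $d\ge3$ and a polynomial time transformation with the following properties. A 3-SAT formula with $M_0$ clauses is mapped to one with $M\le M_0(\log M_0)^{O(1)}$ clauses, in which each variable occurs at most $d$ times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma M$ clauses of the output.

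**Theorem 4.** *Assume SH, fix rationals $a,\eta>0$, and let $\varepsilon=(\log n)^{-a}$. On normalized instances, $\rho^*=0$ cannot be distinguished from $\rho^*>\varepsilon$ in time $2^{O((\log n/\varepsilon)^{2-\eta})}\mathrm{poly}(L)$.*

*Proof.* **Part 1: construction.** Start from the transformed formula, and set
$$b=\lceil M^{1/(2+2a)}\rceil,\qquad K=\lceil3M/b^2\rceil.$$
Then $K\le4b^{2a}$ and $3M\le Kb^2\le7M$. Split the variables into $Kb$ possibly empty groups of size at most $b$, indexed by pairs $(i,j)$ with $1\le i\le b$ and $1\le j\le K$. Split the clauses into $Kb$ groups of size at most $b$ as well.

The challenge tree has one decision node per group, so $m=2Kb$. An item of a variable group assigns values $\pm1$ to its variables. An item of a clause group gives, separately for each of its clauses, a satisfying assignment of the variables of that clause. Each node has at most $7^b$ items.

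For each occurrence of a variable in a clause, draw an edge $e$ between their groups. A choice of items gives the occurrence two values, $y_e$ from the variable group and $y'_e$ from the clause group. The edges form a bipartite multigraph of degree at most $db$. By König's edge-coloring theorem, they can be split in polynomial time into $db$ matchings.

Let $B$ be a multiset of $K^{O(1)}$ vectors of $\{\pm1\}^K$ whose coordinates are uniform and 4-wise independent (Alon et al., 1986). For $g\in\mathbb R^K$ and $t$ uniform in $B$, the variable $W=\langle t,g\rangle$ satisfies $\mathbb EW^2=\|g\|_2^2$ and $\mathbb EW^4\le3\|g\|_2^4$. Hölder's inequality, $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$, then gives
$$\mathbb E|\langle t,g\rangle|\ge\|g\|_2/\sqrt3\ge\|g\|_1/\sqrt{3K}.\tag{9}$$

A challenger is a triple $(\mu,s,t)$, where $\mu$ is one of the matchings, $s\in\{\pm1\}^b$ and $t\in B$. If $e\in\mu$ joins variable group $(i,j)$ to a clause group, the challenger scores $s_it_jy_e$ against the items of the former and $-s_it_jy'_e$ against the items of the latter. It scores 0 against the items of unmatched groups. Its average score is therefore
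$$\frac1{2Kb}\sum_{i=1}^b s_i\langle t,g_i\rangle,$$
where $g_{ij}=y_e-y'_e$ if an edge $e\in\mu$ meets group $(i,j)$, and $g_{ij}=0$ otherwise.

**Part 2: the gap.** A satisfying assignment gives $y_e=y'_e$ on all edges, so $\rho^*=0$.

If the formula is unsatisfiable, every choice of items has at least $\gamma M$ edges with $y_e\ne y'_e$. Some matching $\mu$ contains at least $\gamma M/(db)$ of them, and for this matching $\sum_i\|g_i\|_1\ge2\gamma M/(db)$. Choose $t\in B$ maximizing $\sum_i|\langle t,g_i\rangle|$, and choose $s$ so that every $s_i\langle t,g_i\rangle$ is nonnegative. By (9), the average score is at least
$$\frac{\gamma M}{dKb^2\sqrt{3K}}\ge\frac{\gamma}{28\,d\,b^a}.$$
By (8), this is a lower bound on $\rho^*$.

The construction takes time $2^{O(b)}$. Duplicate a terminal child of the root, with its outcome, until $n=2^{Qb}$, where $Q$ is a sufficiently large integer constant with $Q^a>28d/\gamma$. Then $\varepsilon=(Qb)^{-a}$ is smaller than the gap, and
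$$\log n/\varepsilon=(Qb)^{1+a}=O(\sqrt M).$$
An algorithm as in the statement, with $\eta\le1$, would decide the original formula in time $2^{O(M^{1-\eta/2})}$. As $M\le M_0(\log M_0)^{O(1)}$, this contradicts SH. ∎

**Remark.** Cycles among sure outcomes are not needed for these bounds. Number the outcomes by positive integers, and replace each outcome $x$ by the lottery $\hat x$ that is uniform on $\{x,-x\}$. Define a skew-symmetric $\psi$ by $\psi(x,y)=\operatorname{sign}(x-y)$ when $xy>0$, and $\psi(x,-y)=(2+\varphi(x,y))/3$ when $x,y>0$. Then $\psi$ is normalized, a larger outcome always beats a smaller one, and $\psi(\hat x,\hat y)=\varphi(x,y)/6$. For such functions, the lower bound of Theorem 3 holds with gap $1/6$, and Theorem 4 holds after enlarging $Q$.

## 7 APPROXIMATING MONOTONE SSB CRITERIA

Although ordering the outcomes does not help, monotonicity does. It removes the factor $\log n$ from the exponent of $n$, and almost one factor $1/\varepsilon$.

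**Theorem 5.** *For normalized monotone $\varphi$ and $\varepsilon\in(0,1]$, an $\varepsilon$-optimal deterministic strategy can be computed in time $n^{O(\varepsilon^{-1}\log^2(2/\varepsilon))}\mathrm{poly}(L)$.*

*Proof.* Assume that $1/\varepsilon$ is an integer. Let $h=\lceil\log(9/\varepsilon)\rceil+1$ and $k=8h^2/\varepsilon$, and apply Lemma 2. Write $F_\sigma$ and $F_\delta$ for the cumulative distribution functions of $p_\sigma$ and $p_\delta$. Each function $\varphi(x,\cdot)$ is nonincreasing with values in $[-1,1]$. Summation by parts gives
$$\varphi(x,p_\delta-p_\sigma)\le2\|F_\delta-F_\sigma\|_\infty.$$
By (7), it suffices to achieve $\|F_\delta-F_\sigma\|_\infty\le\varepsilon/2$.

For $j=1,\dots,4/\varepsilon$, single out the least outcome $y$ with $F_\sigma(y)\ge j\varepsilon/4$. These singletons and the gaps around them partition the outcomes into at most $9/\varepsilon$ intervals. Each gap has $p_\sigma$-mass at most $\varepsilon/4$. Add empty intervals to reach $2^{h-1}$ intervals, and place them in order at the leaves of a complete binary tree. A *block* is the union of the intervals below a node of this binary tree. Each outcome lies in $h$ blocks, and each initial union of intervals is a disjoint union of at most $h$ blocks.

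Write $\sigma_i=\sum_j\theta_{ij}p_{ij}$ as a mixture of at most $n$ lotteries of deterministic substrategies. In the mass of a block $B$, the variable $\theta_{ij}$ has coefficient $\pi_ip_{ij}(B)$. For each variable, these coefficients sum over all blocks to at most $h/k$.

We round in the manner of Beck and Fiala. Call a variable *floating* if it lies in $(0,1)$. Call a block *active* if its coefficients on the floating variables sum to more than $2h/k$. Suppose that $r>0$ variables float. Then fewer than $r/2$ blocks are active. Since $\sum_j\theta_{ij}=1$, at most $r/2$ indices $i$ have a floating variable.

Keeping these sums and the masses of the active blocks unchanged thus imposes fewer than $r$ equations on the floating variables. Move to a vertex of their solution set in $[0,1]^r$. At least one variable becomes 0 or 1, and it is never changed again. An active block still has its original mass, so all these systems have polynomial bit length.

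When no variable floats, we have a deterministic strategy $\delta$. The mass of a block changes only after it becomes inactive, hence by at most $2h/k$ in total. So $|F_\delta-F_\sigma|\le2h^2/k=\varepsilon/4$ at the end of every interval. Inside a gap, both functions are nondecreasing and $F_\sigma$ rises by at most $\varepsilon/4$. The difference is therefore at most $\varepsilon/2$ everywhere. ∎

The exponent is nearly optimal under SH, already for the function of Example 1.

**Theorem 6.** *Let $\varphi(x,y)=\operatorname{sign}(x-y)$ on rational outcomes. Finding an $\varepsilon$-optimal deterministic strategy is W[1]-hard with parameter $1/\varepsilon$. Under SH, for no $\eta>0$ can it be done in time $n^{O((1/\varepsilon)^{1-\eta})}\mathrm{poly}(L)$.*

*Proof.* Consider a graph on $\{1,\dots,m\}$ whose vertices are split into $k$ classes of size at least two, with edges only between different classes. Deciding whether some independent set contains one vertex of each class is W[1]-hard with parameter $k$. This is the complemented form of Multicolored Clique (Fellows et al., 2009). The problem also encodes 3-SAT with $k=M$ and $m=3M$: each clause gives a class of three literals, and complementary literals in different classes are joined.

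For a vertex $v$, let $c_v$ be uniform on $\{v,-v\}$, and let $d_v$ be uniform on $\{v+\frac12,-v+\frac12\}$. By symmetry, $\varphi(c_v,c_{v'})=0$. Moreover,
$$\varphi(d_v,c_{v'})=\tfrac12\big(\mathbf 1[v'\le v]-\mathbf 1[v'<v]\big)=\tfrac12\mathbf 1[v=v'].$$

The root offers a chance node leading with equal probabilities to $k$ decision nodes. The $i$-th of these offers the lotteries $c_v$ for $v$ in class $i$. For each edge $e=\{v,v'\}$, the root also offers the mixture
$$t_e=\frac{2k\,d_v+2k\,d_{v'}+\bot}{4k+1},$$
where $\bot$ is the sure outcome $-m-1$.

A choice $U$ of one vertex per class yields $p_U=\frac1k\sum_{v\in U}c_v$. These lotteries are mutually indifferent, and
$$\varphi(t_e,p_U)=\frac{|U\cap e|-1}{4k+1}.$$
Thus $p_U$ is unbeaten if $U$ is independent, and has loss $1/(4k+1)$ otherwise. Each $t_e$ has loss at least $1/(4k+1)$, because some $U$ avoids $e$.

An $\varepsilon$-optimal strategy for $\varepsilon=1/(4k+2)$ therefore decides the graph problem, which proves W[1]-hardness. The running time in the statement, with $\eta<1$, would decide 3-SAT in time $2^{O(M^{1-\eta}\log M)}$, contrary to SH. ∎

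## 8 CONCLUSION

Unless P = NP, the weighted functions are the only fixed rational-valued SSB functions for which optimal deterministic plans can be found in polynomial time. For normalized functions given in the input, additive error $\varepsilon$ is achievable in time $2^{O((\log n/\varepsilon)^2)}\mathrm{poly}(L)$. Under SH the power 2 cannot be lowered, whether $\varepsilon$ is a constant below 1 or an inverse power of $\log n$. For normalized monotone functions, the best exponent of $n$ is $(1/\varepsilon)^{1+o(1)}$, in the sense of Theorems 5 and 6.

The lower bounds do not exclude savings of lower order in the exponents. In particular, we do not know whether the factor $\log^2(2/\varepsilon)$ in Theorem 5 can be removed.
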